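# Condorcet Domains on the Map of Elections: Uniformity, Robustness, and Mallows Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the map of elections, impartial culture occupies the same point, UN, as the balanced group-separable distribution, whose votes never form a Condorcet cycle. We ask which other distributions without cycles lie there. We show that they exist only if the number of candidates is a power of two, and that all of them are built recursively from two patterns, one of which is not group-separable. This classification is robust. A distribution at distance $\varepsilon$ from UN, with cycle density $\gamma$, is within normalized swap distance $O(\varepsilon+\sqrt\gamma)$ of a nearly balanced domain of this kind, and both exponents are optimal. Finally, we show that all large elections near a Mallows, $\phi$-Conitzer, or $\phi$-Walsh matrix, with normalized dispersion fixed in $(0,1)$, have cycle density bounded away from zero.

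## 1 Introduction

Experiments in computational social choice are often organized by a "map of elections" (Szufa et al., 2020; Boehmer et al., 2021). Each election is represented by its frequency matrix, which records how often each candidate takes each position, and similar matrices are drawn close together. Boehmer et al. (2022) extended the map to vote distributions and used it to fit Mallows-based models to real-world data.

A frequency matrix discards information, and Boehmer et al. (2022) found a striking example. The uniform matrix UN belongs both to impartial culture and to the GS/balanced distribution. The former has no structure. The latter is supported on a *Condorcet domain*, i.e., no three of its votes rank any three candidates cyclically. They invoke this coincidence when discussing a survey that is fitted equally well by a chaotic model and by structured ones.

We ask how far the coincidence extends. *Which Condorcet domains can imitate impartial culture on the map, and can they imitate other noisy distributions?*

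**Our Contribution.** We give three results. First, we find all Condorcet domains that realize UN (Theorem 3.3). Besides splitting the candidates into two halves, as GS/balanced does, there is exactly one other recursive step, and it uses four quarters. Second, we prove that few cycles and proximity to UN already force this structure, at the optimal rate and with constants independent of the numbers of candidates and voters (Theorem 4.1). Third, we show that, for many candidates, UN is the only smooth matrix that Condorcet domains can approach (Theorem 5.1). Thus both ends of the Mallows path on the map can be realized without cycles, whereas each interior point forces a constant density of them.

The closest work on realizing matrices is that of Boehmer et al. (2023a). They give algorithms that test whether a matrix comes from a single-peaked or a balanced or caterpillar group-separable domain, and they observe experimentally that matrices sampled from other models do not. Our results cover all Condorcet domains at once and allow approximation. On the combinatorial side, Markström et al. (2024) call a domain *$r$-rich* if every candidate takes each of the top $r$ positions. They compute the maximum richness of Condorcet domains for $m\le6$ candidates and ask for its general value. Theorem 3.3 shows that it equals $m$ exactly when $m$ is a power of two. Faliszewski et al. (2026) study how to compute the swap distance to group-separability. We instead bound a distance of this kind using the position on the map.

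The proof of one lemma is in the appendix.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $z_+=\max(z,0)$, and $\|\cdot\|$ denotes the $\ell_1$ norm.

**Votes and Distributions.** A *vote* is a linear order over a set $C$ of $m$ candidates, and a *domain* is a set of votes. By $\mathrm{swap}(u,v)$ we mean the number of pairs that $u$ and $v$ order differently. A *vote distribution* $\mathcal D$ is a probability distribution over votes. We identify an election with the distribution of a random voter's vote, so all our results apply to elections. For a vote drawn from $\mathcal D$, let $\mathrm{pos}(c)$ be the position of $c$, and let $r_c=\mathrm{pos}(c)/m$ be its *relative position*.

**Frequency Matrices and Positionwise Distance.** The matrix $\#\mathrm{freq}(\mathcal D)$ has entry $\mathbb P[\mathrm{pos}(c)=i]$ in row $i$ and column $c$. The earth mover's distance (EMD) of two columns is the $\ell_1$ distance of their prefix sums. The distance $\mathrm{nPOS}(X,Y)$ is the least total EMD of a matching between the columns of $X$ and $Y$, divided by its largest possible value, $(m^2-1)/3$. All entries of UN equal $1/m$. For $t\in[m-1]$, let $F_c(t)=\mathbb P[\mathrm{pos}(c)\le t]$ and $U(t)=t/m$. Note that $U$ is the average of the vectors $F_c$. We put
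$$E=\sum_{c}\|F_c-U\|,\qquad \varepsilon(\mathcal D)=\mathrm{nPOS}(\#\mathrm{freq}(\mathcal D),\mathrm{UN})=\frac{3E}{m^2-1}.$$

**Condorcet Cycles.** Three votes form a *cycle* on a triple of candidates if, under some naming, they order it as $abc$, $bca$, and $cab$. (This concerns three voters, not the majority relation of the whole election.) A *Condorcet domain* is a domain without cycles (Ward, 1965). A domain is *never-middle* if each triple has a member that no vote ranks between the other two. Such domains are Condorcet domains.

For a triple $T$, let $\Gamma(T)$ be the probability that three independent votes from $\mathcal D$ form a cycle on $T$. For $S\subseteq C$, let $\Gamma(S)$ be the sum of $\Gamma(T)$ over the triples in $S$, and let $\Gamma=\Gamma(C)$. By $\deg(x)$ and $\deg(x,y)$ we mean the sums over the triples that contain $x$, or both $x$ and $y$. The *cycle density* is $\gamma(\mathcal D)=\Gamma/\binom m3$, or zero if $m<3$.

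**Latin Trees.** We use two patterns, each of which is a Latin square:
$$\Pi_2=\{12,\ 21\},\qquad \Pi_4=\{1234,\ 4321,\ 2413,\ 3142\}.$$
Let $(C_1,\dots,C_k)$, with $k\in\{2,4\}$, be a partition into nonempty parts. A vote *follows* it if the vote ranks each part contiguously and the order of the parts belongs to $\Pi_k$.

**Definition 2.1.** A *Latin tree* $\mathcal T$ is a rooted, ordered tree with leaf set $C$ whose internal nodes have two or four children. A vote is in the domain $V(\mathcal T)$ if, for each internal node, its restriction to the leaves below that node follows the partition given by the children.

The *size* of a node is the number of leaves below it. A tree is *perfect* if siblings always have equal sizes. It is *$\theta$-balanced* if the sizes of the children of each size-$n$ node differ by at most $\max(1,\theta n)$, and *balanced* if it is $0$-balanced. If $m$ is a power of two, then balanced trees are perfect.

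Each $V(\mathcal T)$ is never-middle. Indeed, consider the lowest common ancestor of three candidates. If two of them lie below the same child, then the third is never between them. Otherwise their order is governed by $\Pi_4$, which consists of two orders and their reverses, so at most two of them are ever in the middle.

Binary Latin trees give *group-separable* domains (Inada, 1964). In these, every set of at least two candidates splits into two nonempty parts such that each vote ranks one above the other. GS/balanced is the uniform distribution on the domain of a perfect binary tree. Four-vote domains such as $\Pi_4$ go back to Raynaud (1981); see also Danilov and Koshevoy (2013). Substituting domains into each other is the replacement scheme of Fishburn (1997), which Karpov and Slinko (2023) studied for never-middle domains.

## 3 Condorcet Domains That Realize UN

### 3.1 From Few Cycles to Two Patterns

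Our first lemma is a quantitative form of the reasoning behind Sen's (1966) value restriction.

**Lemma 3.1.** *Let $\rho>0$. Suppose that each member of $S\subseteq C$ is ranked first within $S$ with probability at least $2\rho$, and last within $S$ with probability at least $2\rho$. Then some never-middle domain over $S$ contains the restriction of a random vote with probability at least $1-\Gamma(S)/\rho^3$.*

*Proof.* By the union bound, it suffices to find in each triple $T=\{a,b,c\}\subseteq S$ a member that is in the middle with probability at most $\Gamma(T)/\rho^3$. Arrange the orders of $T$ in the hexagon
$$abc,\ acb,\ cab,\ cba,\ bca,\ bac.$$
Two adjacent vertices are precisely the orders with a given first, or a given last, candidate. Their total probability is therefore at least $2\rho$. Opposite vertices share their middle candidate, and the two sets of alternate vertices are the two cycles.

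Call a vertex *light* if its probability is below $\rho$. If some cycle has no light vertex, then $\Gamma(T)\ge6\rho^3$ and any member will do. Otherwise pick a light vertex from each cycle, with probabilities $p$ and $p'$. These vertices are not adjacent, so they are opposite. Each other vertex is adjacent to one of them, so it is not light. Hence $\Gamma(T)\ge6\rho^2(p+p')$, and $p+p'$ is the probability that their common middle candidate is in the middle. ∎

Next we use a theorem of Gallai (1967); see also Gyárfás and Simonyi (2004). Suppose the edges of a complete graph on at least two vertices are colored so that no triangle has three distinct colors. Then there are two colors, possibly equal, whose removal disconnects the graph.

**Lemma 3.2.** *Let $V$ be a never-middle domain over at least two candidates, each of which is first in some vote. Then all votes of $V$ follow a common partition into two or four parts.*

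*Proof.* Fix $v_0\in V$, and color each pair of candidates by the set of votes that disagree with $v_0$ on it. If $z$ is never between $x$ and $y$, then $zx$ and $zy$ have the same color. Thus Gallai's theorem applies and gives colors $\Lambda_1,\Lambda_2\subseteq V$. Consider the components that remain after their removal.

Let $xy$ be a remaining edge, and let $z$ lie in another component. The color of $xy$ differs from those of $zx$ and $zy$, so the never-middle member of this triple must be $z$. By connectivity, each component is contiguous in every vote.

The order of the components in a vote $v$ depends only on whether $v\in\Lambda_1$ and whether $v\in\Lambda_2$, and changing both answers reverses it. So only two orders $u,w$ and their reverses can occur. Each component is sometimes first, so it is at an end of $u$ or of $w$. In particular, there are at most four components.

If there are two, we are done. If there are three, then $u$ and $w$ have different middle components. The third component is always at an end, so we merge the other two. If there are four, write $u=1234$. Then $2$ and $3$ are the ends of $w$, so up to reversal $w$ is $2413$ or $2143$. The first case gives $\Pi_4$. In the second we merge $1$ with $2$ and $3$ with $4$. ∎

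### 3.2 The Classification

**Theorem 3.3.** *If $\gamma(\mathcal D)=0$ and all entries of $\#\mathrm{freq}(\mathcal D)$ are positive, then $\mathcal D$ is supported on $V(\mathcal T)$ for a perfect Latin tree $\mathcal T$. In particular, $m$ is a power of two. Conversely, for each perfect Latin tree $\mathcal T$, the uniform distribution on $V(\mathcal T)$ has no cycles and has frequency matrix UN.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial. By Lemmas 3.1 and 3.2, all votes in the support follow a partition $(C_1,\dots,C_k)$. Each part has at most $k$ possible locations and its members take all $m$ positions, so $k|C_i|\ge m$. Hence all parts have size $m/k$. A candidate's position within its part is then congruent to its overall position modulo $m/k$. So the restriction of $\mathcal D$ to each part has a positive matrix, and the induction hypothesis applies.

For the converse, a uniform vote from $V(\mathcal T)$ makes independent uniform choices at the internal nodes. As $\Pi_2$ and $\Pi_4$ are Latin squares, the choices at a candidate's ancestors correspond bijectively to the $m$ positions. ∎

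**Remark 3.4.** Group-separable domains cannot even approximate the pattern $\Pi_4$. Take the uniform distribution for a perfect tree whose root has four children. Pair the votes of types $1234$ and $4321$ with those of types $2413$ and $3142$. Two paired votes violate group-separability on each of the $(m/4)^4$ quadruples that meet all four parts. A pair of candidates lies in at most $(m/4)^2$ of these. So reaching any group-separable domain takes at least $m^2/32$ swaps per vote on average.

## 4 Robustness of the Classification

Real elections are neither exactly at UN nor entirely free of cycles, so we now allow both kinds of error. Define
$$\mathrm{dist}(\mathcal D,\mathcal T)=\mathbb E_{v\sim\mathcal D}\Big[\min_{u\in V(\mathcal T)}\mathrm{swap}(u,v)\Big]\Big/\binom m2 .$$

**Theorem 4.1.** *Let $\mathcal D$ be a vote distribution over $m\ge2$ candidates, and let $\mu=\varepsilon(\mathcal D)+\sqrt{\gamma(\mathcal D)}$.*

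*(a) For each $\theta>0$, some $\theta$-balanced Latin tree satisfies $\mathrm{dist}(\mathcal D,\mathcal T)\le L_\theta\,\mu$, where $L_\theta$ depends only on $\theta$.*

*(b) Some balanced Latin tree satisfies $\mathrm{dist}(\mathcal D,\mathcal T)\le L_0\,\mu\ln(4/\mu)$, where $L_0$ is an absolute constant. The bound is read as $0$ for $\mu=0$.*

**Example 4.2.** Both exponents are optimal. Take $2^t$ blocks, each consisting of three groups $X,Y,Z$ of $b$ candidates, and order the blocks according to GS/balanced. Order each block internally in one of two ways.

1. Use an independent uniformly random order. Then $\varepsilon=0$. Cycles occur only within blocks, so $\sqrt\gamma\le2^{-t}$.
2. Fix the order within each group, and choose uniformly among $XYZ$, $YXZ$, and $YZX$. Then $\gamma=0$ and $\varepsilon=O(2^{-t})$.

Each block has $b^3$ triples that meet all three groups, and in both cases each member of such a triple is in the middle with probability $1/3$. A pair lies in at most $b$ of these triples. So reaching a never-middle domain takes at least $b^2/3$ swaps per block on average. Thus $\mathrm{dist}(\mathcal D,\mathcal T)\ge\frac{2}{27}2^{-t}$ for every Latin tree.

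### 4.1 Finding the Root

A candidate $c$ is *$(\alpha,\eta)$-spread* if, for each interval $I\subseteq[0,1]$ of length $|I|$,
$$\alpha|I|-\eta\ \le\ \mathbb P[r_c\in I]\ \le\ |I|/\alpha+\eta .$$
One-point intervals show that this forces $m\ge1/\eta$. The next lemma, proved in Appendix A, finds the top level of the tree at a cost linear in $\Gamma$.

**Lemma 4.3.** *For all $\alpha\in(0,1]$ and $\theta>0$ there are $\eta,K>0$ with the following property. Suppose that each candidate $c$ is $(\alpha,\eta)$-spread and has $\deg(c)\le\eta m^2$. Then there is a partition into two or four parts, whose sizes differ by at most $\theta m$, and a map $v\mapsto\tilde v$ on votes such that $\tilde v$ follows the partition, $\tilde v$ agrees with $v$ within each part, and*
$$W:=\mathbb E[\mathrm{swap}(v,\tilde v)]\le K\Gamma/m.$$

### 4.2 A Potential Function

We want to delete the candidates that violate the assumptions of Lemma 4.3, split the others, and recurse. The difficulty is that deletions may increase the distance from UN by a constant factor at each level. We therefore use a potential that discounts errors shared by all candidates.

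Fix $\theta\in(0,1/100]$. Take $\eta\le1/100$ and $K$ from Lemma 4.3 for $\alpha=1$, and put $\kappa=\eta^2/64$ and $m_0=16/\eta^2$. Implied constants in this subsection depend only on $\theta$. Define
$$\Psi=\min_{\nu\in\mathbb R^{m-1},\ \lambda\ge0}\Big(\kappa\lambda m+\sum_c\big(\|F_c-\nu\|-\lambda\big)_+\Big),\qquad Q=\sqrt{\Gamma m},\qquad \Theta=\Psi+Q.$$
Choosing $\nu=U$ and $\lambda=0$ gives $\Psi\le E$, so $\Theta\le\mu m^2$. From now on, let $(\nu,\lambda)$ attain the minimum. Since $\kappa\le1$, we have $\kappa\sum_c\|F_c-\nu\|\le\Psi$. As $U$ is the average of the $F_c$, we get
$$\lambda\le\frac{\Psi}{\kappa m},\qquad\|U-\nu\|\le\frac{\Psi}{\kappa m},\qquad E\le\frac{2\Psi}{\kappa}.\tag{1}$$

**Lemma 4.4.** *There is a constant $A\ge1$ such that if $\Theta\le m^2/A$, then one of the following holds.*

*(i) The expected swap distance to the domain of some perfect Latin tree is at most $A\Theta$.*

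*(ii) Deleting some candidate decreases $\Theta$ by at least $\kappa m$.*

*(iii) There is a partition as in Lemma 4.3 such that*
$$\Delta\le A\Theta/m,\qquad W\le A\Theta^2/m^2,\qquad\sum_i\Theta_i\le\Theta+A\Theta^2/m^2,$$
*where $\Delta$ is the largest difference between part sizes and $\Theta_i$ is the potential of $\mathcal D$ restricted to $C_i$.*

*Proof.* We take $A$ sufficiently large and distinguish three cases.

*Case 1: $m<m_0$.* Put $\rho=1/(4m_0)$. Here $\Theta\le m_0^2/A$ is as small as we wish. By (1), all entries of the frequency matrix are at least $2\rho$, and $\Gamma\le\Theta^2$ gives $\Gamma/\rho^3<2\rho$. Condition $\mathcal D$ on the domain from Lemma 3.1. The result has a positive matrix and no cycles, so Theorem 3.3 gives a perfect tree. The expected swap distance from $\mathcal D$ to its domain is at most $m_0^2\Gamma/\rho^3=O(\Theta)$. This is (i).

*Case 2: $m\ge m_0$ and some candidate $x$ violates an assumption of Lemma 4.3.* Delete $x$, and mark the new quantities with primes. For $t\le m-2$ we have $F_c(t)\le F'_c(t)\le F_c(t+1)$, so $\sum_{t\le m-2}|F'_c(t)-F_c(t)|\le1$. Dropping the last entry of $\nu$ and replacing $\lambda$ by $\lambda+1$ gives
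$$\Psi'\le\Psi+\kappa m-(\|F_x-\nu\|-\lambda)_+ .$$
Also $Q'\le Q\le m^2$.

If $\deg(x)>\eta m^2$, then $Q-Q'\ge m\deg(x)/(2Q)\ge\eta m/2\ge2\kappa m$, and (ii) follows.

Otherwise $x$ is not $(1,\eta)$-spread, so $|\mathbb P[r_x\le s]-s|>\eta/2$ for some $s\in[0,1]$. Since distribution functions are monotone, the integral of this deviation over $[0,1]$ is at least $\eta^2/8$. Hence $\|F_x-U\|\ge\eta^2m/8-1\ge4\kappa m$. For $A\ge\kappa^{-2}$, (1) yields $\|F_x-\nu\|-\lambda\ge2\kappa m$, and again (ii) follows.

*Case 3: $m\ge m_0$ and Lemma 4.3 applies.* Write $m_i=|C_i|$, and let $\tilde F_c$ be the analogue of $F_c$ for $\tilde v$. We have $W\le KQ^2/m^2\le K\Theta^2/m^2$. An adjacent swap moves two candidates by one position each, so $\sum_c\|\tilde F_c-F_c\|\le2W$. Together with (1), this gives
$$\sum_c\|\tilde F_c-U\|=O(\Theta).\tag{2}$$

We first bound $\Delta$. The map that sends the second element of each order in $\Pi_k$ to its first element is a $k$-cycle. Walking along it from a smallest part to a largest one, we find parts $C_i,C_j$ such that $m_j-m_i\ge\Delta/3$ and $C_j$ is first whenever $C_i$ is second. Since $\Delta\le m/100$, in $\tilde v$ the part $C_i$ occupies

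- each position in $[1,m_i]$ exactly when it is first,
- no position in $(m_i,m_j]$, and
- each position in $(m_j,m_j+m/5]$ exactly when it is second.

Let $G$ be the average of $\tilde F_c-U$ over $c\in C_i$. Then $G$ is affine on $[1,m_i]$ and on $[m_j,m_j+m/5]$, and $G(m_i)-G(m_j)\ge\Delta/(3m)$. So $|G|\ge\Delta/(6m)$ at an endpoint of an interval of length $\Omega(m)$ on which $G$ is affine. Hence $\|G\|=\Omega(\Delta)$. The left side of (2) is at least $m_i\|G\|$, so $\Delta=O(\Theta/m)$.

We now bound the potentials of the parts. Fix any part $C_i$. Let $J$ be the number of candidates ahead of it in $\tilde v$, with possible values $o_1<\dots<o_k$. Each $o_s$ is within $3\Delta$ of $(s-1)m/k$, so $o_{s+1}-o_s\ge m_i-7\Delta$.

Let $c\in C_i$ and $7\Delta<t<m_i-7\Delta$. Then $c$ is among the top $o_s+t$ candidates of $\tilde v$ exactly if either $J<o_s$, or $J=o_s$ and $c$ is among the top $t$ of $C_i$. Writing $F^i_c$ for the prefix sums of the restricted distribution and summing over $s$, we get
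$$F^i_c(t)=\sum_s\big(\tilde F_c(o_s+t)-\mathbb P[J<o_s]\big).$$
For these $t$, define $\nu^i(t)$ by the same formula with $\nu$ in place of $\tilde F_c$. The indices $o_s+t$ are all distinct, so these coordinates contribute at most $\|\tilde F_c-\nu\|$ to $\|F_c^i-\nu^i\|$.

Put $\nu^i(t)=0$ for $t\le7\Delta$ and $\nu^i(t)=1$ for $t\ge m_i-7\Delta$. As $\sum_{c\in C_i}F^i_c(t)=t$, these coordinates contribute at most $2(7\Delta)^2$ in total over all $c\in C_i$. Using $(\nu^i,\lambda)$ for each part, we obtain
$$\sum_i\Psi_i\le\Psi+2W+O(\Delta^2)=\Psi+O(\Theta^2/m^2).$$
Finally, $\sum_i\sqrt{\Gamma(C_i)m_i}\le Q$ by the Cauchy–Schwarz inequality. This proves (iii). ∎

### 4.3 Building the Tree

*Proof of Theorem 4.1.* For (a) we may assume $\theta\le1/100$, and for (b) we use the potential with $\theta=1/100$. Let $\mathrm{cost}(\mathcal D)$ be the least expected swap distance, not normalized, to the domain of a tree of the required kind. We need two operations on trees.

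To *insert* a candidate, walk from the root always into a smallest child, and replace the leaf reached by a binary node holding that leaf and the new one. This preserves balance and $\theta$-balance, and each vote of the old domain extends to a vote of the new one.

To *remove* a leaf from a balanced tree, walk always into a largest child and delete the leaf reached. Its siblings are leaves. If there is one sibling, it replaces the parent. If there are three, replace the parent by a binary tree on them whose root has their never-middle member as a child. The tree stays balanced, and old votes restrict to votes of the new domain.

A single candidate belongs to fewer than $m$ pairs. So in case (ii), insertion shows that $\mathrm{cost}(\mathcal D)$ exceeds the cost after the deletion by at most $m$. In case (iii), we join optimal trees for the parts under a new root. For (a), this gives $\mathrm{cost}(\mathcal D)\le W+\sum_i\mathrm{cost}(\mathcal D|_{C_i})$. For (b), we also balance the root by moving at most $4\Delta$ leaves between its subtrees, which adds at most $4\Delta m$.

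Let $L=\max(30A,6/\kappa)$, and define
$$H(p,q)=\frac{pq}{p+q}\ \text{ for (a)},\qquad H(p,q)=q\ln\Big(1+\frac pq\Big)\ \text{ for (b)},$$
with $H(p,0)=0$. Both functions are nondecreasing in each variable. They are concave and homogeneous of degree one, and hence superadditive. They satisfy $H(p,q)\ge\min(p,q)/2$, and $\partial H/\partial q\ge1/6$ for $0<q\le p$. We show by induction on $m$ that
$$\mathrm{cost}(\mathcal D)\le H(p,q),\qquad\text{where }p=m^2\text{ and }q=L\Theta.\tag{3}$$
As $\Theta\le\mu m^2$ and $\mu\le2$, this implies the theorem.

If $q\ge p$, then (3) holds because the cost is at most $m^2/2$. Otherwise Lemma 4.4 applies. In case (i), which covers $m=1$, the cost is at most $q/2\le H(p,q)$. In case (ii), it is at most $m+H(p,q-L\kappa m)\le H(p,q)$.

In case (iii) we have
$$\sum_im_i^2\le0.6p,\qquad L\sum_i\Theta_i\le q+\frac{q^2}{30p},\qquad W\le\frac{q^2}{30p},\qquad 4\Delta m\le\frac{4q}{30}.$$
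By induction and superadditivity, the parts cost at most $H(0.6p,\,q+q^2/(30p))$ in total. If $q=0$, all these costs vanish, so assume $q>0$.

For (a), $\partial H/\partial q\le1$ gives $\mathrm{cost}(\mathcal D)\le H(0.6p,q)+q^2/(15p)$, whereas
$$H(p,q)-H(0.6p,q)=\frac{0.4pq^2}{(p+q)(0.6p+q)}\ge\frac{q^2}{8p}.$$
For (b), $\partial H/\partial q\le p/q$ gives $\mathrm{cost}(\mathcal D)\le H(0.6p,q)+q/5$, whereas
$$H(p,q)-H(0.6p,q)=q\ln\frac{p+q}{0.6p+q}\ge q\ln\frac54\ge\frac q5.$$
In both cases (3) follows. ∎

The same recursion quantifies the obstruction to other numbers of candidates.

**Corollary 4.5.** *There is a constant $a>0$ such that $\varepsilon(\mathcal D)+\sqrt{\gamma(\mathcal D)}\ge a/m$ whenever $m$ is not a power of two.*

*Proof.* Take $\theta=1/100$ and $a=\min(\kappa,1/A)/4$. It suffices to show that $\Theta/m\le a$ forces $m$ to be a power of two. As long as $\Theta/m\le2a$, Lemma 4.4 applies, case (ii) is impossible, and case (iii) has $\Delta<1$, i.e., equal parts. In case (iii) we pass to the part of least potential, which multiplies $\Theta/m$ by at most $1+1/(2m)$. The number of candidates at least halves at each step, so the product of these factors stays below $2$. Thus we end in case (i), where the number of candidates is a power of two. Hence so was the original one. ∎

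Example 4.2 with $b=1$ shows that the order $1/m$ is attained for $m=3\cdot2^t$.

## 5 Mallows-Based Distributions

We now move away from UN. Call an $m\times m$ frequency matrix *$\beta$-smooth* if its entries are positive and vertically adjacent entries differ by a factor of at most $e^{\beta/m}$. Its entries then lie between $e^{-\beta}/m$ and $e^\beta/m$.

**Theorem 5.1.** *For all $\beta,\varepsilon_0>0$ there are $\delta>0$ and $m_1$ such that the following holds for $m\ge m_1$. If $X$ is a $\beta$-smooth $m\times m$ frequency matrix with $\mathrm{nPOS}(X,\mathrm{UN})\ge\varepsilon_0$, then every $\mathcal D$ with $\mathrm{nPOS}(\#\mathrm{freq}(\mathcal D),X)\le\delta$ has $\gamma(\mathcal D)\ge\delta$.*

*Proof.* Otherwise there is a sequence of such pairs $(X,\mathcal D)$ with $m\to\infty$, $\gamma(\mathcal D)\to0$, and $\mathrm{nPOS}(\#\mathrm{freq}(\mathcal D),X)\to0$. We index the columns of $X$ by an optimal matching, and we pass to subsequences freely. Put $\alpha=e^{-\beta}$, and fix $d$ with $3\cdot2^{-d}<\varepsilon_0$.

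Call a sequence of distributions over $n\to\infty$ candidates *tame* if its cycle density is $o(1)$ and all but $o(n)$ candidates are $(\alpha,o(1))$-spread. Being $(\alpha,o(1))$-spread is preserved when the relative position changes by $o(1)$ in expectation. All but $o(m)$ columns of $\#\mathrm{freq}(\mathcal D)$ are within EMD $o(m)$ of their partners in $X$, so our sequence is tame.

We claim that a tame sequence splits into tame parts. Delete $o(n)$ candidates so that all others are $(\alpha,o(1))$-spread and have degree $o(n^2)$. Apply Lemma 4.3 with $\theta$ tending to zero so slowly that its assumptions hold and $W=o(n^2)$. Then return the deleted candidates to an arbitrary part. We get $k\in\{2,4\}$ parts of size $n/k+o(n)$, and we may assume that $k$ is fixed.

Let $s_i\in\{0,\dots,k-1\}$ be the number of parts ahead of $C_i$ in $\tilde v$, and let $r'_c$ be the relative position of $c$ within its part $C_i$. The expectation of $|r_c-(s_i+r'_c)/k|$, averaged over $c$, is $o(1)$. Hence $(s_i+r'_c)/k$ satisfies the inequalities defining $(\alpha,o(1))$-spread for all but $o(n)$ candidates. For an interval $I\subseteq(0,1]$, we have $r'_c\in I$ exactly if $(s_i+r'_c)/k$ lies in one of the $k$ disjoint intervals $(s+I)/k$, $0\le s<k$. Summing over them shows that the restriction to each part is tame.

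Repeating this split $d$ times partitions $C$ into at most $4^d$ sets. For each such set $B$, we get a fixed integer $h\ge2^d$ with $|B|=m/h+o(m)$, and a random variable $s_B\in\{0,\dots,h-1\}$, such that
$$\frac1{|B|}\sum_{c\in B}\mathbb E\,\Big|r_c-\frac{s_B+r^B_c}{h}\Big|=o(1).\tag{4}$$
Here $r^B_c$ is the relative position within $B$. We may assume that the law of $s_B$ converges.

For a uniformly random $c\in B$, the variable $r_c^B$ is uniform on $\{1/|B|,\dots,1\}$ and independent of the vote. By (4), the average column of $B$, rescaled to $[0,1]$, therefore converges to a law whose density is constant on each interval $(s/h,(s+1)/h)$. The average of the corresponding columns of $X$ has the same limit. By smoothness and the Arzelà–Ascoli theorem, this limit has a continuous density.

A continuous step function is constant, so $s_B$ is asymptotically uniform. By (4), the columns of $B$ are then, on average, within EMD $m/h+o(m)$ of the uniform column. Summing over all $B$ gives $\mathrm{nPOS}(X,\mathrm{UN})\le3\cdot2^{-d}+o(1)$, a contradiction. ∎

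The *Mallows filter* with dispersion $\phi$ replaces a vote $v$ by a random vote $u$, drawn with probability proportional to $\phi^{\mathrm{swap}(u,v)}$. Its *normalized dispersion* is $4\,\mathbb E[\mathrm{swap}(u,v)]/(m(m-1))$. A vote is *single-peaked* on the axis $c_1,\dots,c_m$ if each of its top segments is an interval of the axis. The three families fitted by Boehmer et al. (2022), namely Mallows, $\phi$-Conitzer, and $\phi$-Walsh, all arise by filtering a distribution of single-peaked votes.

**Corollary 5.2.** *Fix a normalized dispersion in $(0,1)$. There are $\delta>0$ and $m_1$ such that the following holds for $m\ge m_1$. Let $X$ be the frequency matrix obtained by filtering any distribution of votes that are single-peaked on a common axis. Then every election within distance $\delta$ of $X$ has cycle density at least $\delta$.*

*Proof.* By Theorem 3.1 of Boehmer et al. (2023b), $m(1-\phi)$ converges to some $\beta\in(0,\infty)$. Exchanging the candidates in two adjacent positions changes a swap distance by one. So vertically adjacent entries of $X$ differ by a factor of at most $1/\phi$, and $X$ is $2\beta$-smooth for large $m$. By Theorem 5.1, it remains to bound $X$ away from UN.

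Let $\xi>0$ be small, and let $|j-m/2|\le\xi m$. In a single-peaked vote, all candidates above $c_j$ lie on one side of it, so its position is at most $(1/2+\xi)m+1$. The filter moves the candidate in position $t$ to the last position with probability $\phi^{m-t}/(1+\dots+\phi^{m-1})$. Thus $m$ times the last entry of column $j$ is at most
$$e^{\beta\xi}\,\frac{\beta/2}{\sinh(\beta/2)}+o(1).$$
Choose $\xi$ so that $e^{3\beta\xi}\,\beta/2<\sinh(\beta/2)$. By smoothness, each of the last $\xi m$ entries of this column is at most $(1-\Omega(1))/m$. So its EMD from the uniform column is $\Omega(m)$. There are $\Omega(m)$ such columns, and hence $\mathrm{nPOS}(X,\mathrm{UN})=\Omega(1)$. ∎

## 6 Summary

We have classified the Condorcet domains that share the frequency matrix of impartial culture, and we have shown that the classification survives approximation at the optimal rate. We have also shown that this form of imitation is special to UN among smooth matrices. For many candidates, a close fit by a Mallows-based model with intermediate dispersion certifies a constant density of Condorcet cycles, whereas a perfect fit by impartial culture may certify none.

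Our constants are large, and the proof of Theorem 5.1 gives no explicit $\delta$. It would be useful to find the least cycle density at each point of the Mallows path, particularly for the numbers of candidates used in experiments. We also do not know whether the logarithm in Theorem 4.1(b) is necessary.

## A Missing Material From Section 4.1

*Proof of Lemma 4.3.* We apply the exact theory of Section 3 to random candidate sets of constant size, and then show that the resulting partitions agree.

Choose $\sigma>0$ small in terms of $\alpha$ and $\theta$. Then choose $N$ large, $\tau>0$ small, and $\eta>0$ small, each in terms of all the previous constants. Put $\rho=\tau^2$, and recall that $m\ge1/\eta$. In this proof, $O(\cdot)$ hides factors that depend only on $\alpha$.

**Step 1: Frames.** Call distinct candidates $x,y$ *linked* if
$$\mathbb P[r_x,r_y\le\tau]\ge\tau^{3/2}\qquad\text{or}\qquad\mathbb P[r_x,r_y>1-\tau]\ge\tau^{3/2}.$$
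A fixed $x$ lies in either end zone with probability $O(\tau)$, and each zone has $O(\tau m)$ positions. So these probabilities sum to $O(\tau^2m)$ over $y$, and $x$ is linked to $O(\sqrt\tau\,m)$ candidates.

A set $S$ with $N\le|S|\le N+2$ is a *frame* if:

- (F1) it contains no linked pair;
- (F2) $\Gamma(S)\le\rho^4$;
- (F3) with probability at least $1-\sigma$, the relative position within $S$ of every $c\in S$ differs from $r_c$ by at most $\sigma$.

By (F1), each member of a frame is first within it with probability at least $\alpha\tau-\eta-(N+1)\tau^{3/2}\ge2\rho$, and likewise last. Lemma 3.1 gives a never-middle domain that misses probability at most $\Gamma(S)/\rho^3\le\rho$. Each member is thus first in some vote of this domain. By Lemma 3.2, we can fix a partition $(S_1,\dots,S_k)$ of the frame such that
$$\mathbb P[\text{the restriction of }v\text{ to }S\text{ does not follow it}]\le\Gamma(S)/\rho^3\le\sigma.\tag{5}$$

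Call a vote *clean* if its restriction follows this partition and it satisfies the event in (F3). In clean votes, $r_c$ for $c\in S_i$ lies in a union of $k$ fixed intervals of length $|S_i|/|S|+2\sigma$. The rest of $[0,1]$ consists of at most five intervals, which together have probability at most $2\sigma$. As $c$ is spread, their total length is $O(\sigma)$. Hence $|S_i|/|S|\ge1/k-O(\sigma)$ for each $i$, and so
$$|S_i|/|S|=1/k\pm O(\sigma).\tag{6}$$

For any two candidates, let $d(x,y)$ be the probability that exactly one of $r_x,r_y$ is at most $1/2$. This is a pseudometric. For members $x,y$ of a frame, we claim that
$$d(x,y)=O(\sigma)\ \text{ if they are in the same part},\qquad d(x,y)\ge\alpha/5-O(\sigma)\ \text{ otherwise}.\tag{7}$$
Indeed, by (6) and spreadness, outside an event of probability $O(\sigma)$ we have $r_x\le1/2$ exactly if the part of $x$ is among the first $k/2$. The same holds for $y$, which gives the first bound.

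For the second bound, some order in $\Pi_k$ puts the two parts in different halves. It is the only order in $\Pi_k$ that starts with its first part. For a fixed member $c$ of that first part, this order therefore occurs in every clean vote with $r_c\le1/5$. Such votes have probability at least $\alpha/5-O(\sigma)$.

**Step 2: Random frames.** Let $R$ be a uniformly random $N$-subset of $C$. For $P\subseteq C$ with $|P|\le2$, put $w(P)=\mathbb E_R\,\Gamma(R\cup P)$. Any $j$ given candidates all lie in $R$ with probability at most $(N/m)^j$. Hence
$$w(\{x,y\})\le N^3\Big(\frac{\Gamma}{m^3}+\frac{\deg(x)+\deg(y)}{m^2}+\frac{\deg(x,y)}{m}\Big),$$
and in the same way $w(P)=O(N^3\eta)$ for $|P|\le1$. Using $\sum_x\deg(x)=3\Gamma$ and $\sum_{y\ne x}\deg(x,y)=2\deg(x)$, we obtain
$$\sum_{y\ne x}w(\{x,y\})=O(N^3\eta m)\ \text{ for each }x,\qquad\sum_{|P|=2}w(P)=O(N^3\Gamma/m).\tag{8}$$

If $P$ is not a linked pair, then
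$$\mathbb P_R[R\cup P\text{ is not a frame}]\le\sigma+w(P)/\rho^4.\tag{9}$$
To see this, note that (F1) fails with probability $O(N^2\sqrt\tau)\le\sigma/2$, and Markov's inequality handles (F2). For (F3), fix a vote. The positions of $R$ in it form a uniformly random $N$-subset of $[m]$. Apply Chebyshev's inequality to the fraction of members $c\in R$ with $r_c\le s$, for $s$ in a grid of mesh $\sigma/8$. For large $N$, this shows that the event in (F3) fails for $R\cup P$ with probability at most $\sigma^2/2$ over $R$. Averaging over votes and applying Markov's inequality, (F3) fails with probability at most $\sigma/2$.

For $|P|\le1$, the bound in (9) is at most $2\sigma$.

**Step 3: The global partition.** Given any five candidates $x_1,\dots,x_5$, by (9) there is an $R$ such that $R$ and all the sets $R\cup\{x_j\}$ are frames. By (6) and (7), each $x_j$ is within distance $O(\sigma)$ of a member of $R$. Apply (7) to $R$ and use the triangle inequality. It follows that any two candidates are at distance either $O(\sigma)$ or at least $\alpha/5-O(\sigma)$, and that among any five candidates two are at distance $O(\sigma)$.

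Thus $d(x,y)<\alpha/10$ is an equivalence relation with classes $C_1,\dots,C_k$, where $k\le4$. By (7), the parts of every frame are its nonempty intersections with these classes.

Fix a representative of each class. Call $R$ *typical* if $R$ is a frame and so is $R\cup\{z\}$ for each representative $z$. This has probability at least $1-10\sigma$. A typical $R$ meets every class, so $k\in\{2,4\}$ and $|R\cap C_i|/N=1/k\pm O(\sigma)$. Taking expectations over $R$ gives $|C_i|/m=1/k\pm O(\sigma)$. So the class sizes differ by at most $\theta m$.

**Step 4: Comparisons between classes.** Let $i\ne j$, and let $P=(x,y)$ and $P'=(x',y')$ belong to $C_i\times C_j$. A vote *distinguishes* them if it satisfies exactly one of $x\succ y$ and $x'\succ y'$. We claim that if neither pair is linked, then
$$\mathbb P[v\text{ distinguishes }P\text{ and }P']\le4\big(w(P)+w(P')\big)/\rho^4.\tag{10}$$
We may assume that the right side is below one. By (9), with probability at least $1/2$ the set $R$ is typical and both $R\cup P$ and $R\cup P'$ are frames. Some such $R$ satisfies
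$$\Gamma(R\cup P)+\Gamma(R\cup P')\le2\big(w(P)+w(P')\big).$$
Pick $P''\in(R\cap C_i)\times(R\cap C_j)$. A vote whose restrictions follow the partitions of both frames distinguishes neither $P$ nor $P'$ from $P''$. So (5) implies (10).

Next we show that no pair $(x,y)\in C_i\times C_j$ is linked. Choose $y'$ uniformly among the members of $C_j$ not linked to $x$, and $x'$ uniformly among the members of $C_i$ not linked to $y$. Each choice has at least $m/5$ options. For any vote with $r_x,r_y\le\tau$, with probability at least $1/2$ both $r_{x'}$ and $r_{y'}$ exceed $\tau$. The vote then distinguishes $(x,y')$ and $(x',y)$. By (8) and (10),
$$\mathbb P[r_x,r_y\le\tau]=O(N^3\eta/\rho^4)<\tau^{3/2}.$$
The bottom zone is symmetric. Hence (10) holds for all $P,P'\in C_i\times C_j$.

**Step 5: Correcting the votes.** By (8), the quantity
$$\Gamma(R)+\sum_{P\subseteq R,\,|P|=2}w(P)$$
has expectation $O(N^5\Gamma/m^3)$. Fix a typical $R$ for which it is at most twice its expectation. Number the classes as in the partition of this frame, and pick $z_i\in R\cap C_i$.

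Given $v$, let $\tilde v$ rank each class contiguously, keeping its internal order from $v$. If the restriction of $v$ to $R$ follows the partition of $R$, order the classes as $v$ orders $z_1,\dots,z_k$. Otherwise use any order from $\Pi_k$. In the former case, $v$ and $\tilde v$ disagree on $(x,y)\in C_i\times C_j$ exactly if $v$ distinguishes $(x,y)$ and $(z_i,z_j)$. By (5), (10), and (8),
$$W\le\frac{m^2\,\Gamma(R)}{\rho^3}+\frac4{\rho^4}\sum_{i<j}\ \sum_{(x,y)\in C_i\times C_j}\big(w(\{x,y\})+w(\{z_i,z_j\})\big)=O\Big(\frac{N^5}{\rho^4}\cdot\frac{\Gamma}{m}\Big).$$
Since $N$ and $\rho$ depend only on $\alpha$ and $\theta$, this completes the proof. ∎
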